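\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\Rrc}{R_q^{\mathrm{rc}}}
\newcommand{\RR}{\mathcal{L}}
\DeclareMathOperator{\Gal}{Gal}

\begin{document}

\title{Linear Intersecting Codes Beyond the Random Coding Bound over All Large Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order weight distribution of a random linear code over $\F_q$ shows that linear intersecting codes exist at all rates below $1-\frac12\log_q(2q-1)$. Algebraic geometry codes are known to do better when $q$ is large and not prime. It is proved here that the random coding bound is exceeded for every prime power $q\ge 2^{2000}$, primes included. As $q\to\infty$, the rate obtained is at least $\frac12-(\frac e8+o(1))/\log_2q$, whereas random coding gives $\frac12-(\frac12+o(1))/\log_2q$. For each fixed odd $q$ in this range, the codes can be constructed deterministically in time polynomial in their length. The main step is the lower bound $A(q)\ge(4/e-o(1))\log_2q$ for Ihara's constant. It also follows that, over every field of order at least $2^{2000}$, linear codes exceed the asymptotic Gilbert--Varshamov bound on an interval of relative distances.
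\end{abstract}

\section{Introduction}\label{sec:Introduction}

\IEEEPARstart{A}{linear} code is \emph{intersecting} if the supports of any two nonzero codewords meet. Such codes occur in the study of separating systems, independent families, frameproof codes, and zero-sum problems \cite{CL,CZ,Xing,BSS}. The basic asymptotic problem is to find $R_q$, the upper limit of the best rate of an intersecting code over $\F_q$ as the length tends to infinity. A code of dimension $k$ has a nonzero word vanishing on any given $k-1$ positions, so $R_q\le\frac12$.

Being intersecting is a property of the second-order weight distribution introduced by Yang \cite{Yang}. He showed that every ensemble with the same average second-order weight distribution as the random linear code achieves the random coding bound
\begin{equation}\label{eq:RC}
R_q\ge\Rrc\eqdef1-\tfrac12\log_q(2q-1)
=\frac12-\frac{\log_2(2-1/q)}{2\log_2q},
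\end{equation}
whose binary case goes back to \cite{CL}; see also \cite{CZ}. It is natural to ask whether any code can do better.

For many fields the answer comes from algebraic geometry. Let $N_q(g)$ be the largest number of rational places of a function field of genus $g$ over $\F_q$, and let $A(q)\eqdef\limsup_{g\to\infty}N_q(g)/g$ be Ihara's constant. Sharpening a result of Xing \cite{Xing}, Randriambololona \cite{Ran} proved that $R_q\ge\frac12-\frac1{2A(q)}$ whenever $A(q)>4$. This improves on \eqref{eq:RC} exactly when
\begin{equation}\label{eq:Threshold}
A(q)>\frac{\log_2q}{\log_2(2-1/q)}.
\end{equation}
The same inequality is the condition for the Tsfasman--Vl\u{a}du\c{t}--Zink bound \cite{TVZ} to exceed the Gilbert--Varshamov (GV) bound. It holds for squares $q\ge49$ \cite{Ihara,TVZ} and for all large nonprime $q$ \cite{BBGS}. A recent account of bounds for intersecting codes is given in \cite{BSS}.

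The constructions behind these results need a proper subfield. For prime $q$, the general estimate is Serre's bound $A(q)\ge c\log_2q$ \cite{Serre}, in which one may take $c=1/96$ \cite{NX}. We know of no prime for which \eqref{eq:Threshold} has been established or \eqref{eq:RC} has been improved. The recent improvement of the GV bound over arbitrary fields \cite{YZ} multiplies the size of a code of length $n$ by $\Theta(n)$ and leaves its asymptotic rate unchanged.

In this paper we prove \eqref{eq:Threshold} for every prime power $q\ge2^{2000}$, and we show that
\[
A(q)\ge(4/e-o(1))\log_2q\qquad(q\to\infty),
\]
where $4/e=1.47\ldots$. Hence the random coding bound for intersecting codes is not tight over any sufficiently large finite field, and neither is the asymptotic GV bound for linear codes. For each fixed odd $q\ge2^{2000}$, we also construct the codes in deterministic polynomial time. We obtain no improvement over small prime fields.

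Like Serre's proof, ours rests on the Golod--Shafarevich inequality \cite{GS}, which we use in Vinberg's form \cite{Vinberg}. Making a rational place split in a tower adds one relation to the Galois group, and the relation costs less the deeper it lies in the Zassenhaus filtration. The idea of killing deep Frobenius elements is due to Hajir, Maire, and Ramakrishna \cite{HMR}. Refined Golod--Shafarevich inequalities were applied to $A(2)$ and $A(3)$ by Duursma and Mak \cite{DM}, following Kuhnt. Our contribution is to find deep relations among the \emph{rational} places, by applying the pigeonhole principle in a nonabelian quotient whose order is almost $q$.

Section~\ref{sec:Random} shows that \eqref{eq:RC} is the exact threshold for random linear codes. Section~\ref{sec:Towers} proves the bounds on $A(q)$, and Section~\ref{sec:Codes} derives the results on codes. The algorithm is given in Section~\ref{sec:Algorithm}, and Section~\ref{sec:Conclusion} lists open questions. Two known lemmas are reproved in the appendix.

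We write $L\eqdef\log_2q$ and $K\eqdef\F_q(x)$. For a divisor $D$ of a function field, $\RR(D)$ is its Riemann--Roch space and $\ell(D)\eqdef\dim\RR(D)$. The pole divisor of $f$ is $(f)_\infty$. Standard facts on function fields can be found in \cite{Sti}. Subgroups of profinite groups are closed, and generation is meant topologically.

\section{Intersecting Codes and Second-Order Weight Distributions}\label{sec:Random}

We recall the notation of \cite{Yang}. Let $\mathcal S$ be the set of orbits of $\F_q^*$ on $\F_q^2$. The \emph{second-order weight} of a pair $(\seq u,\seq v)$ of vectors in $\F_q^n$ is $\seq i=(i_S)_{S\in\mathcal S}$, where $i_S$ counts the positions $j$ with $(u_j,v_j)\in S$. The pairs of a given second-order weight form one orbit of the monomial group. The number of them in $C\times C$ is denoted by $A_{\seq i}(C,C)$.

Let $S_{10}$ and $S_{01}$ be the orbits of $(1,0)$ and $(0,1)$, and let $\mathcal S_{11}$ be the set of orbits with two nonzero components. A linear code $C$ is intersecting if and only if $A_{\seq i}(C,C)=0$ whenever
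\[
i_{S_{10}}>0,\qquad i_{S_{01}}>0,\qquad i_S=0\ \text{ for all }S\in\mathcal S_{11}.
\]

The bound \eqref{eq:RC} comes from the expectations of these numbers. The next proposition shows that no finer analysis of the random linear code can improve it. It is an instance of the threshold phenomenon of \cite{MRRSW}, and we give a direct proof.

\begin{proposition}\label{pr:Random}
Fix $q$ and $R\in(0,1)$. Let $\mathcal C_n$ be the kernel of a uniformly distributed $(n-\lfloor Rn\rfloor)\times n$ matrix over $\F_q$. The probability that $\mathcal C_n$ is intersecting tends to $1$ if $R<\Rrc$ and to $0$ if $R>\Rrc$.
\end{proposition}

\begin{IEEEproof}
Put $\rho=q^{\lfloor Rn\rfloor-n}$. A set of rank $r$ lies in $\mathcal C_n$ with probability $\rho^r$. There are $(2q-1)^n$ pairs with disjoint supports, so the union bound gives the first assertion.

Let $R>\Rrc$ and $w=\lfloor(q-1)n/(2q-1)\rfloor$. Let $O$ be the orbit of pairs with disjoint supports, both of size $w$, and let $X=|O\cap(\mathcal C_n\times\mathcal C_n)|$. By Stirling's formula $|O|\ge(2q-1)^nn^{-O(1)}$, so $E[X]=\rho^2|O|$ grows exponentially.

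Let $V_j$ be the number of vectors of weight $j$, and put $V=\min\{V_w,V_{2w}\}$. Clearly $|O|\le V_w^2$. If $q\ge3$, then also $|O|\le V_{2w}^2$, because a pair is determined by $\seq u+\seq v$ and $\seq u+c\seq v$ for a fixed $c\ne0,1$. If $q=2$, then $w=\lfloor n/3\rfloor$ and $V_{2w}\ge V_w$ for large $n$. Thus $\rho V\ge\sqrt{E[X]}\to\infty$.

For $(a,b)\ne(0,0)$, the map $(\seq u,\seq v)\mapsto a\seq u+b\seq v$ sends $O$ onto the vectors of weight $w$ or onto those of weight $2w$. By symmetry its fibers have equal size, at most $|O|/V$. The span of a given pair therefore meets the spans of at most $q^4|O|/V$ pairs of $O$ in a line, and it equals the spans of at most $q^4$ pairs. All remaining pairs give independent events. Hence
\[
\operatorname{Var}X\le q^4E[X]+\frac{q^4E[X]^2}{\rho V}=o(E[X]^2),
\]
and Chebyshev's inequality shows that $P\{X=0\}\to0$.
\end{IEEEproof}

\section{Function Fields with Many Rational Places}\label{sec:Towers}

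We first describe the group in which the pigeonhole principle will be applied.

Let $\Phi$ be the free pro-$2$ group on $x_1,\dots,x_d$. The map $x_i\mapsto1+X_i$ identifies its completed group algebra with the ring $\Lambda=\F_2\langle\langle X_1,\dots,X_d\rangle\rangle$ of noncommutative power series. Let $I$ be the ideal generated by the $X_i$. The \emph{Zassenhaus filtration} consists of the open normal subgroups
\[
\Phi_m\eqdef\{u\in\Phi:u-1\in I^m\},\qquad m\ge1.
\]
We have $[\Phi_i,\Phi_j]\subseteq\Phi_{i+j}$, and squares of elements of $\Phi_i$ lie in $\Phi_{2i}$. The quotient $\Phi_i/\Phi_{i+1}$ embeds in $I^i/I^{i+1}$, and its dimension $c_i$ over $\F_2$ is given by Jennings' formula
\begin{equation}\label{eq:Jennings}
\prod_{i\ge1}(1+\tau^i)^{c_i}=\frac1{1-d\tau}.
\end{equation}
For these facts see \cite{Koch,MRT}.

\begin{definition}
Let $\Gamma$ be the quotient of $\Phi$ by the normal subgroup generated by
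\begin{equation}\label{eq:Squares}
x_1^2,\ \dots,\ x_d^2,\ (x_1\cdots x_d)^2.
\end{equation}
Let $\gamma_i$ and $\Gamma_m$ be the images of $x_i$ and $\Phi_m$ in $\Gamma$, and put $B_m(d)\eqdef\log_2[\Gamma:\Gamma_m]$.
\end{definition}

\begin{lemma}\label{le:Index}
We have $B_3(d)\le d(d+1)/2$. For fixed $m\ge3$,
\[
B_m(d)\le\frac{d^{m-1}}{m-1}+O(d^{m-2}).
\]
\end{lemma}

\begin{IEEEproof}
In $\Gamma/\Gamma_3$, the generators have order at most $2$, and commutators are central of order at most $2$. Every element is therefore of the form $\prod_i\gamma_i^{e_i}\prod_{i<j}[\gamma_i,\gamma_j]^{e_{ij}}$ with exponents in $\{0,1\}$. This gives the first bound.

Taking logarithms in \eqref{eq:Jennings} yields
\[
\sum_{i\mid j}(-1)^{j/i-1}\,i\,c_i=d^j.
\]
Since $c_i\le d^i$, we get $c_j=d^j/j+O(d^{\lfloor j/2\rfloor})$ for fixed $j$. Now use $B_m(d)\le c_1+\dots+c_{m-1}$.
\end{IEEEproof}

\begin{definition}\label{df:Feasible}
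Let $q$ be odd. A triple of integers $d\ge4$, $m\ge2$, $s\ge1$ is \emph{feasible} if
\begin{equation}\label{eq:Pigeonhole}
s\,2^{B_m(d)}<q-d
\end{equation}
and, for some real $y>1$,
\begin{equation}\label{eq:Budget}
s<y^{m-2}(dy-y^2-2d-1).
\end{equation}
Let $a(q)$ be the largest value of $4(s+1)/(d-3)$ over all feasible triples, or $0$ if there is none.
\end{definition}

\begin{definition}
Let $T$ and $\Sigma$ be disjoint sets of rational places of $K$. A finite Galois extension $E/K$ is \emph{admissible} for $(T,\Sigma)$ if
\begin{enumerate}
\item its degree is a power of $2$;
\item it is unramified outside $T$, and its ramification indices over $T$ are at most $2$;
\item every place of $\Sigma$ splits completely in $E$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:Tower}
Let $q$ be odd and let $(d,m,s)$ be feasible. Let $T$ consist of the infinite place of $K$ and any $d$ other rational places. There is a set $\Sigma$ of $s+1$ rational places outside $T$ for which $K$ has admissible extensions of arbitrarily large degree.

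An admissible extension of degree $N$ has full constant field $\F_q$, at least $(s+1)N$ rational places, and genus
\begin{equation}\label{eq:Genus}
g\le1+(d-3)N/4.
\end{equation}
Consequently $A(q)\ge a(q)$.
\end{theorem}

\begin{IEEEproof}
Let $\overline K=\overline{\F}_q(x)$. We use Grothendieck's theorem \cite[Exp.~XIII, Cor.~2.12]{SGA}, which in odd characteristic says the following. The Galois group of the maximal pro-$2$ extension of $\overline K$ unramified outside $T$ can be identified with $\Phi$ in such a way that $x_1,\dots,x_d$ and $(x_1\cdots x_d)^{-1}$ generate inertia groups over the $d+1$ places of $T$.

It follows that $\Gamma=\Gal(\Omega/\overline K)$, where $\Omega$ is the maximal subextension with all ramification indices at most $2$. The conditions defining $\Omega$ are invariant under $\Gal(\overline K/K)$, so $\Omega/K$ is Galois. With $\Pi=\Gal(\Omega/K)$ we have an exact sequence
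\[
1\longrightarrow\Gamma\longrightarrow\Pi\longrightarrow\widehat{\mathbb Z}\longrightarrow0,
\]
where $1\in\widehat{\mathbb Z}$ is the $q$th power map of $\overline{\F}_q$.

\emph{Choice of $\Sigma$.} There are $q-d$ rational places outside $T$. For each of them choose a place of $\Omega$ above it, and take the Frobenius element that generates its decomposition group. All these elements map to $1\in\widehat{\mathbb Z}$. They thus lie in a single coset of $\Gamma$, which is a union of $2^{B_m(d)}$ right cosets of $\Gamma_m$. By \eqref{eq:Pigeonhole}, there are $s+1$ distinct places whose chosen elements $\varphi_0,\dots,\varphi_s$ satisfy
\begin{equation}\label{eq:Deep}
\varphi_j\varphi_0^{-1}\in\Gamma_m,\qquad1\le j\le s.
\end{equation}
Let $\Sigma$ be the set of these places.

\emph{A quotient in which $\Sigma$ splits.} Each place of $T$ is rational, so it has only one extension to $\overline K$. The inertia groups over it are therefore conjugate under $\Gamma$. They are permuted by $\varphi_0$ and have order at most $2$. Hence there are $w_i\in\Gamma$ with
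\[
\varphi_0\gamma_i\varphi_0^{-1}=w_i\gamma_iw_i^{-1},\qquad1\le i\le d.
\]
Let $\Delta$ be the normal subgroup of $\Gamma$ generated by the $d$ commutators $w_i\gamma_iw_i^{-1}\gamma_i^{-1}$ and the $s$ elements \eqref{eq:Deep}. The homomorphisms $u\mapsto u\Delta$ and $u\mapsto\varphi_0u\varphi_0^{-1}\Delta$ from $\Gamma$ to $\Gamma/\Delta$ agree on the generators, so they are equal. Since $\Pi=\Gamma\rtimes\langle\varphi_0\rangle$, the rule
\[
u\varphi_0^{\,t}\longmapsto u\Delta\qquad(u\in\Gamma,\ t\in\widehat{\mathbb Z})
\]
defines a continuous surjective homomorphism $\Pi\to\Gamma/\Delta$. It kills every $\varphi_j$. Each finite continuous quotient of $\Gamma/\Delta$ is thus the Galois group of an admissible extension of $K$.

\emph{The quotient is infinite.} The group $\Gamma/\Delta$ is obtained from $\Phi$ by imposing the $d+1$ relators \eqref{eq:Squares}, $d$ commutators, and lifts of the elements \eqref{eq:Deep}. The first $2d+1$ relators lie in $\Phi_2$, and the last $s$ can be chosen in $\Phi_m$. For $\tau=1/y$, inequality \eqref{eq:Budget} reads
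\[
1-d\tau+(2d+1)\tau^2+s\tau^m<0.
\]
By Lemma~\ref{le:GS}, $\Gamma/\Delta$ is infinite. It therefore has finite continuous quotients of arbitrarily large order.

\emph{Places and genus.} Let $E/K$ be admissible of degree $N$. There are $(s+1)N$ places above $\Sigma$, all with residue field $\F_q$, so the constant field of $E$ is $\F_q$. The ramification is tame, and the Hurwitz formula gives
\[
2g-2\le-2N+(d+1)N/2.
\]
This is \eqref{eq:Genus}. As $N\to\infty$, the Hasse--Weil bound forces $g\to\infty$. Hence $A(q)\ge4(s+1)/(d-3)$.
\end{IEEEproof}

It remains to choose the parameters.

\begin{theorem}\label{th:Ihara}
For every prime power $q\ge2^{2000}$,
\begin{equation}\label{eq:Explicit}
A(q)>\log_2q+9.
\end{equation}
As $q\to\infty$ through prime powers,
\begin{equation}\label{eq:Asymptotic}
A(q)\ge(4/e-o(1))\log_2q.
\end{equation}
For odd $q$, both statements hold with $a(q)$ in place of $A(q)$.
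\end{theorem}

\begin{IEEEproof}
If $q=p^r$ with $p$ prime and $r\ge2$, then $A(q)\ge p^{\lfloor r/2\rfloor}-1\ge q^{1/3}-1$ by \cite{Ihara,TVZ,BBGS}. This settles even $q$. Let $q$ be odd.

For \eqref{eq:Asymptotic}, fix $m\ge3$ and $\epsilon\in(0,1)$, and put
\[
d=\left\lfloor\big((1-\epsilon)(m-1)L\big)^{1/(m-1)}\right\rfloor,
\qquad y=\Big(1-\frac1m\Big)d.
\]
Let $s$ be the largest integer satisfying \eqref{eq:Budget}. Then
\[
s=(1+o(1))\Big(1-\frac1m\Big)^{m-1}\frac{d^m}{m}=2^{o(L)}.
\]
Lemma~\ref{le:Index} gives $B_m(d)\le(1-\epsilon+o(1))L$, so \eqref{eq:Pigeonhole} holds for large $q$. Therefore
\begin{equation}\label{eq:Depth}
a(q)\ge\frac{4s}{d}=(4+o(1))(1-\epsilon)\Big(1-\frac1m\Big)^mL.
\end{equation}
Letting $\epsilon\to0$ and $m\to\infty$ gives $\liminf a(q)/L\ge4/e$.

For \eqref{eq:Explicit}, take $m=3$, and let $d$ be the largest integer with
\[
d(d+1)/2+3\log_2d\le L.
\]
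Since $L\ge2000$, we have $d\ge62$. Take $y=2d/3$, so that the right side of \eqref{eq:Budget} is $\frac4{27}(d^3-9d^2-\frac92d)$. Let $s$ be the largest integer strictly below this number. Then $s<d^3/2$, and Lemma~\ref{le:Index} gives $s2^{B_3(d)}<q/2<q-d$. The triple is feasible, and
\[
a(q)\ge\frac{16}{27}\cdot\frac{d^3-9d^2-\frac92d}{d-3}
\ge\frac{16}{27}(d^2-6d-24),
\]
where the last step holds for $d\ge48$. By the maximality of $d$, the difference $a(q)-L$ exceeds
\[
\frac{16}{27}(d^2-6d-24)-\frac{(d+1)(d+2)}2-3\log_2(d+1).
\]
This expression increases for $d\ge62$. At $d=62$ it is greater than $2043-2016-18=9$.
\end{IEEEproof}

\begin{example}
Let $q$ be the Mersenne prime $2^{2203}-1$. Take $d=65$, $m=3$, and $y=42$. The right side of \eqref{eq:Budget} is $35070$, and $B_3(65)\le2145$. Thus $s=35069$ is feasible, and $A(q)\ge4\cdot35070/62>2262$. The right side of \eqref{eq:Threshold} is less than $2204$.
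\end{example}

\begin{remark}
The choice $m=2$ uses only quadratic residue symbols. It leads to the constant $4(1-\frac12)^2=1$ in \eqref{eq:Depth}, which just fails to give \eqref{eq:Threshold}. The first nonabelian level, $m=3$, gives $32/27$.

It also matters that \eqref{eq:Deep} only requires the Frobenius elements to agree with each other. Prescribing their value by the Chebotarev theorem and the Hasse--Weil bound would restrict $[\Gamma:\Gamma_m]$ to about $\sqrt q$. The constant would then be $2/e<1$.
\end{remark}

\section{Codes Beyond the Random Coding Bound}\label{sec:Codes}

We pass from function fields to codes by Randriambololona's method. We include the proof because Section~\ref{sec:Algorithm} uses its steps.

\begin{proposition}[\cite{Ran}]\label{pr:Code}
If a function field of genus $g$ over $\F_q$ has $n>4g$ distinct rational places $P_1,\dots,P_n$, then there is a linear intersecting code over $\F_q$ of length $n$ and dimension at least $(n-g)/2$.
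\end{proposition}

\begin{IEEEproof}
Put $Z=P_1+\dots+P_n$ and start with $D=0$, so that $\ell(2D-Z)=0$. As long as $\deg(2D-Z)\le g-3$, Lemma~\ref{le:Double} provides a place $P_j$ with $\ell(2D+2P_j-Z)=0$, and we replace $D$ by $D+P_j$. At the end,
\[
\ell(2D-Z)=0,\qquad2\deg D-n\ge g-2.
\]
By the Riemann--Roch theorem, $\ell(D)\ge(n-g)/2$.

Let $\pi_j$ be a local parameter at $P_j$, and let $e_j$ be the coefficient of $P_j$ in $D$. Map $f\in\RR(D)$ to the vector with components $(\pi_j^{e_j}f)(P_j)$. If the images of $f$ and $f'$ have disjoint supports, then $ff'\in\RR(2D-Z)=\{0\}$, so $f=0$ or $f'=0$. The case $f=f'$ shows that the map is injective, and the general case shows that its image is intersecting.
\end{IEEEproof}

\begin{theorem}\label{th:Main}
For every prime power $q\ge2^{2000}$,
\[
R_q>\frac12-\frac1{2(\log_2q+9)}>1-\frac12\log_q(2q-1).
\]
As $q\to\infty$ through prime powers,
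\[
R_q\ge\frac12-\frac{e/8+o(1)}{\log_2q}.
\]
\end{theorem}

\begin{IEEEproof}
Take function fields of genus $g\to\infty$ with $n$ rational places and $n/g\to A(q)$. Since $A(q)>4$, Proposition~\ref{pr:Code} gives $R_q\ge\frac12-\frac1{2A(q)}$. Both lower bounds on $R_q$ now follow from Theorem~\ref{th:Ihara}. Concavity of the logarithm on $[1,2]$ gives $\log_2(2-1/q)\ge1-1/q$. As $9q>L+9$, we obtain
\begin{equation}\label{eq:Compare}
\frac1{L+9}<\frac{1-1/q}{L}\le\log_q(2-1/q).
\end{equation}
Together with \eqref{eq:RC}, this proves the remaining inequality.
\end{IEEEproof}

By Proposition~\ref{pr:Random}, a random linear code at these rates is intersecting with probability tending to $0$.

The same function fields give a result on minimum distance. Let $h$ be the binary entropy function in bits. The asymptotic GV bound is the rate $1-H_q(\delta)$ at relative distance $\delta$, where $H_q(\delta)=\delta\log_q(q-1)+h(\delta)/L$.

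\begin{corollary}\label{co:GV}
For every prime power $q\ge2^{2000}$, linear codes over $\F_q$ exceed the asymptotic GV bound for all $\delta$ in an open interval containing $(q-1)/(2q-1)$. If $\delta$ is fixed with $h(\delta)>e/4$, for instance $0.2\le\delta\le0.8$, then they exceed it at $\delta$ for all sufficiently large $q$.
\end{corollary}

\begin{IEEEproof}
By \cite{TVZ}, linear codes attain the rate $1-\delta-1/A(q)$ at relative distance $\delta$. At $\delta=(q-1)/(2q-1)$ we have $H_q(\delta)=\delta+\log_q(2-1/q)$. The first assertion follows from \eqref{eq:Explicit}, \eqref{eq:Compare}, and continuity. For fixed $\delta$ we have $H_q(\delta)=\delta+(h(\delta)+o(1))/L$, so the second follows from \eqref{eq:Asymptotic}.
\end{IEEEproof}

\begin{remark}
The two results are necessarily linked. An intersecting code of dimension $k$ has minimum distance at least $k$, since otherwise a nonzero word would vanish on the support of a lightest word. A bound $R_q\ge\frac12-c/L$ with a constant $c<\frac12$ therefore forces codes above the GV bound for large $q$.
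\end{remark}

\section{Construction in Polynomial Time}\label{sec:Algorithm}

The proof of Theorem~\ref{th:Tower} gives no equations for the function fields. We now show that equations can be found efficiently. In this section $q$ is fixed, and the exponent of the running time may depend on $q$. Polynomials over finite extensions of $\F_q$ can then be factored in deterministic polynomial time, and so can the following tasks be performed.
\begin{enumerate}
\item In a function field given by a monic separable polynomial over $\F_q[x]$, compute places, valuations, local expansions, principal divisors, and bases of Riemann--Roch spaces \cite{Hess,Diem}. Here precisions, and the degrees of the positive and negative parts of divisors, count toward the input size.
\item Given structure constants of a $K$-algebra isomorphic to the matrix algebra $M_N(K)$, compute an isomorphism \cite{IKR}.
\end{enumerate}

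\begin{theorem}\label{th:Algorithm}
Fix an odd prime power $q\ge2^{2000}$ and a feasible triple $(d,m,s)$ attaining $a(q)$. There is a deterministic algorithm which, for every sufficiently large $i$, outputs a generator matrix of a linear intersecting code of length $n=(s+1)2^i$ and dimension at least
\[
\Big(\frac12-\frac1{2a(q)}\Big)n-\frac12,
\]
in time polynomial in $n$.
\end{theorem}

\begin{IEEEproof}
Fix $T$ and $\Sigma$ as in Theorem~\ref{th:Tower}. These data do not depend on $i$. It suffices to compute an admissible extension of degree $2^i$. Indeed, its genus is at most $1+n/a(q)$, and the construction in Proposition~\ref{pr:Code} needs only $O(n^2)$ Riemann--Roch computations.

Every admissible $E$ has an admissible quadratic extension. To see this, take the compositum $M$ of $E$ with an admissible field of larger degree. It is admissible, because tame inertia groups are cyclic. The nontrivial normal subgroup $\Gal(M/E)$ of the $2$-group $\Gal(M/K)$ has a subgroup of index $2$ that is normal in $\Gal(M/K)$. Its fixed field is the required extension.

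We start from $E=K$ and double the degree $i$ times. Let $E$ be admissible of degree $N=2^r$, and put $G=\Gal(E/K)$.

\emph{Step 1: A short description of $E$.} Let $\pi=x-\beta$ define a place of $\Sigma$, and let $P_1,\dots,P_N$ be the places above it. Put $W=\RR((N+d)(x)_\infty)$. The divisor $(N+d)(x)_\infty-N\sum_jP_j$ has degree $dN>2g-2$. By the Riemann--Roch theorem, we can therefore find $z\in W$ whose expansion at $P_j$ is $\pi^{j-1}$ modulo $\pi^N$ for each $j$.

The element $z$ has $N$ distinct conjugates, so $E=K(z)$. The coefficients of its minimal polynomial lie in $\F_q[x]$ and have degree at most $N(N+d)$. We replace the current description of $E$ by this one, so that sizes do not accumulate from one doubling to the next.

The conjugates of $z$ lie in $W$, and their expansions at $P_1$ are the expansions of $z$ at $P_1,\dots,P_N$. An element of $W$ is determined by its first $N(N+d)+1$ coefficients at $P_1$. Thus $G$ and its action on $E$ are found by linear algebra.

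\emph{Step 2: Listing the central extensions of $G$.} The group $G$ is a quotient of $\Gamma$, so it has generators $\sigma_1,\dots,\sigma_d$. Choose a central series $G=G_0>\dots>G_r=1$ with quotients of order $2$, and words $z_l\in G_{l-1}\setminus G_l$ in these generators. Express each $z_l^2$ and each $[\sigma_j,z_l]$ as a word in $z_{l+1},\dots,z_r$, and each $\sigma_j$ as a word in $z_1,\dots,z_r$. These $(d+1)r+d$ relations define a group of order at most $2^r$, so they present $G$.

A central extension of $G$ by $\{\pm1\}$ is determined by the values of the relators on lifts of the generators. Hence
\[
|H^2(G,\{\pm1\})|\le2^dN^{d+1}.
\]
By linear algebra over $\F_2$, we list a normalized cocycle $c$ for each class.

\emph{Step 3: Finding a square class.} Let $E(\sqrt f)$ be an admissible quadratic extension of $E$, as yet unknown. A lift of $\sigma\in G$ sends $\sqrt f$ to $b_\sigma\sqrt f$ with $b_\sigma\in E^*$. Thus $\sigma(f)=b_\sigma^2f$, and
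\begin{equation}\label{eq:Cocycle}
b_\sigma\,\sigma(b_{\sigma'})=c(\sigma,\sigma')\,b_{\sigma\sigma'}
\end{equation}
for a cocycle $c$ with values in $\{\pm1\}$. After changing the lifts, we may assume that $c$ is on our list.

Consider the crossed product $\mathcal A_c=\bigoplus_{\sigma\in G}Eu_\sigma$, where $u_\sigma\xi=\sigma(\xi)u_\sigma$ for $\xi\in E$ and $u_\sigma u_{\sigma'}=c(\sigma,\sigma')u_{\sigma\sigma'}$. It is central simple of dimension $N^2$ over $K$. By \eqref{eq:Cocycle} it acts on $E$, with $u_\sigma$ acting as $\xi\mapsto b_\sigma\sigma(\xi)$. Hence $\mathcal A_c\cong M_N(K)$.

For every listed $c$, run the algorithm of \cite{IKR} up to its time bound, and discard $c$ unless the output is an isomorphism. An isomorphism makes $K^N$ an $\mathcal A_c$-module of dimension one over $E$. Choose a nonzero vector $v$ and define $b'_\sigma\in E^*$ by $u_\sigma v=b'_\sigma v$. These elements satisfy \eqref{eq:Cocycle}, so their squares form a $1$-cocycle. By Hilbert's Theorem 90, the $K$-linear equations
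\[
\sigma(f_0)=(b'_\sigma)^2f_0\qquad(\sigma\in G)
\]
have a nonzero solution $f_0\in E$, which we compute. For every $\lambda\in K^*$, the field $E(\sqrt{\lambda f_0})$ is Galois over $K$.

For the cocycle belonging to $f$, the quotients $b_\sigma/b'_\sigma$ also form a $1$-cocycle. They therefore equal $\sigma(\xi)/\xi$ for some $\xi\in E^*$. Then $f/(f_0\xi^2)$ is fixed by $G$. It follows that $E(\sqrt f)=E(\sqrt{\lambda f_0})$ for some squarefree $\lambda\in\F_q[x]$.

\emph{Step 4: Finding $\lambda$.} Both $E$ and $E(\sqrt f)$ are unramified outside $T$. A finite place outside $T$ thus divides $\lambda$ exactly when $f_0$ has odd valuation above it. Up to squares, this leaves $2^{d+1}$ candidates for $\lambda$, which differ in the leading coefficient and at the $d$ finite places of $T$.

We test all candidates for all retained cocycles. Ramification is read from the valuations of $\lambda f_0$, and splitting from its expansions above $\Sigma$. Whether $\lambda f_0$ is a square in $E$ is decided by computing the Riemann--Roch space of minus one half of its divisor, if that divisor is even. At least one candidate gives an admissible extension of degree $2N$.

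Each step takes time polynomial in $N$, and there are $i\le\log_2n$ doublings.
\end{IEEEproof}

\section{Conclusion}\label{sec:Conclusion}

The rate $1-\frac12\log_q(2q-1)$ is the exact threshold for a random linear code to be intersecting. We have shown that it is not the best possible rate over any field of order at least $2^{2000}$, and that for odd $q$ in this range better codes can be constructed in polynomial time. The number $2^{2000}$ has not been optimized, but the method does not reach small primes, and the binary case remains open. We also do not know whether $(\frac12-R_q)\log_2q$ tends to zero along the primes. This would follow if $A(q)/\log_2q$ tended to infinity.

\appendices
\section{Lemmas for Theorem~\ref{th:Tower} and Proposition~\ref{pr:Code}}

\begin{lemma}[\cite{GS,Vinberg}]\label{le:GS}
Let $r_j\in\Phi_{m_j}$ for $1\le j\le l$, and let $G$ be the quotient of $\Phi$ by the normal subgroup that they generate. If
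\[
1-d\tau+\sum_j\tau^{m_j}<0
\]
for some $\tau\in(0,1)$, then $G$ is infinite.
\end{lemma}

\begin{IEEEproof}
Let $J\subseteq I$ be the closed two-sided ideal of $\Lambda$ generated by the elements $r_j-1$, so that $\Lambda/J$ is the completed group algebra of $G$. Put $b_n=\dim\Lambda/(J+I^n)$, with $I^n=\Lambda$ for $n\le0$.

Let $n\ge1$. Since $I=\bigoplus_i\Lambda X_i$, the space $I/(JI+I^n)$ has dimension $db_{n-1}$. The image of $J$ in it is the sum of the images of the maps $\xi\mapsto\xi(r_j-1)$ defined on $\Lambda$. The $j$th map vanishes on $J+I^{n-m_j}$. Hence
\[
b_n-1=\dim I/(J+I^n)\ge db_{n-1}-\sum_jb_{n-m_j}.
\]
If $G$ were finite, the $b_n$ would be bounded. Multiplying by $\tau^n$ and summing would give
\[
\Big(1-d\tau+\sum_j\tau^{m_j}\Big)\sum_{n\ge1}b_n\tau^n\ge\frac\tau{1-\tau}>0,
\]
a contradiction.
\end{IEEEproof}

\begin{lemma}[\cite{Ran}]\label{le:Double}
Let $Y$ be a divisor of a function field of genus $g$ over $\F_q$, with $\ell(Y)=0$ and $\deg Y\le g-3$. Then $\ell(Y+2P)>0$ for at most $4g$ rational places $P$.
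\end{lemma}

\begin{IEEEproof}
We may extend the constants to $\overline{\F}_q$. Let $\omega$ be a canonical divisor. By the Riemann--Roch theorem, $\ell(\omega-Y)>0$, and adding to $Y$ a place that is not a base point of $|\omega-Y|$ preserves $\ell(Y)=0$. This can only enlarge the set of places to be counted. We may thus assume that $\deg Y=g-3$, so that $\ell(\omega-Y)=2$.

Write $\omega-Y\sim B+(f)_\infty$, where $B$ is the fixed part and $\RR(B+(f)_\infty)$ has basis $1,f$. Let $p$ be the characteristic. The function $f$ is not a $p$th power, since its root would be a third independent element of this space. So $f$ is separable, of degree $g+1-\deg B$.

The divisor $Y+2P$ has degree $g-1$, whence $\ell(Y+2P)=\ell(\omega-Y-2P)$. If this number is positive, then $P$ lies in the support of $B$ or is a ramification point of $f$. By the Hurwitz formula, there are at most
\[
\deg B+2g-2+2(g+1-\deg B)\le4g
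\]
such places.
\end{IEEEproof}

\end{document}
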